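# Optimal Device Scheduling for Differentially Private Over-the-Air Federated Learning under Arbitrary Fading

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we determine how accurately gradients can be aggregated over the air when channel noise provides the privacy and the channel gains vary arbitrarily across devices and time. The answer is the value of a convex scheduling program. In high dimension, an uncoded schedule is optimal among all unbiased codes up to a factor $1+o(1)$, even against nonlinear codes with unlimited bandwidth and full feedback. When bias is allowed, it is optimal within a factor $2.62+o(1)$. Without feedback, independent artificial noise of any distribution gains at most another factor of two if privacy must survive collusion. For intermittently available devices, the optimal unbiased error is that of the central Gaussian mechanism times the fractional covering number of the availability pattern. For repeating fading patterns, we obtain the optimal training loss of smooth strongly convex learning up to universal constants. Finally, we show that the worst-case price of not knowing future channels is $\Theta(\sqrt N)$ for $N$ devices.

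## I. Introduction

In federated learning (FL) [1], devices train a model by sending gradients to a base station (BS). In over-the-air FL they transmit simultaneously, and the channel computes the sum [2]. The receiver noise hides individual contributions and can provide differential privacy (DP).

Existing designs optimize within a family of linear schemes. The authors of [3] added Gaussian noise at the devices, those of [4] reduced the transmit power, and those of [5] allocated power across rounds. Yan, Wang, Pan and Chai [6] noted that the weakest scheduled device limits the common signal amplitude. For time-invariant channels, they found the scheduling threshold that minimizes a bias–noise bound. Without privacy, optimal linear power control was derived in [7], and heterogeneous time-varying availability was studied in [8]. These results leave open whether a different kind of code could do much better.

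Lower bounds for general codes were given in [9] and [10], for equal, constant gains and without privacy. Under fading, the answer also depends on which devices are strong at the same time, since only simultaneous transmissions share the same protective noise. A related overlap problem arises for trust graphs in [11], where a fractional covering upper bound and a packing lower bound differ by up to $\sqrt N$.

We solve the over-the-air problem for every fading pattern.

- Theorem 1 shows that a convex program gives the optimal aggregation error.
- Theorem 2 gives the resulting optimal training loss.
- Theorem 3 determines the price of scheduling online.

The converse divides the receiver noise among the devices. Equal shares were used for this purpose in [10]. Our shares depend on the device and the slot and come from the dual scheduling program. We apply them to a random subset of devices to obtain the sharp constant, and let them overlap to handle artificial noise. We also use the information inequality of [12], the Beta-prior identity of [13], and the variance-drop argument of [14]. Theorem 3 adapts thresholding and affine-plane ideas from streaming set cover [15].

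## II. System Model and Preliminaries

There are $N$ devices and $M$ slots. Each slot has a finite but arbitrarily large number of real channel uses. After phase correction and division by the noise level $\sigma$, use $i$ gives

$$y_i=\sum_{k=1}^N s_{k,i}+z_i,\qquad z_i\sim\mathcal N(0,1)\ \text{independently}.$$

Device $k$ has gain $h_{kl}$ in slot $l$ and energy budget $P_k$ per slot. For all inputs we therefore require

$$\mathbb E\sum_{i\in\text{slot }l}s_{k,i}^2\le a_{kl}^2,\qquad a_{kl}=|h_{kl}|\sqrt{P_k}/\sigma .$$

The array $(a_{kl})$ is arbitrary. It is known in advance, except in Section IV-D.

### A. Federated Learning

The BS minimizes $L=\frac1N\sum_kL_k$ over a closed convex set $\mathcal W\subseteq\mathbb R^d$. The loss $L_k$ is the input of device $k$.

The basic step is *aggregation*. Device $k$ holds $g_k\in\mathbb R^d$ with $\|g_k\|\le1$, and the BS outputs an estimate $\hat S$ of $S=\sum_kg_k$. The *error* of a code is

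$$\sup_{g_1,\dots,g_N}\mathbb E\|\hat S-S\|^2 .$$

A code is *unbiased* if $\mathbb E\hat S=S$ for all inputs.

### B. Differential Privacy

Two input tuples are adjacent for device $k$ if the second replaces its input by zero. Our schemes satisfy $\mu_k$-Gaussian DP (GDP) [16]: adjacent inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu_k,1)$. Our lower bounds assume only the weaker condition

$$\mathrm{KL}(\text{view}\,\|\,\text{view with input }k\text{ zeroed})\le\mu_k^2/2\tag{1}$$

for all inputs. Let $\Omega$ denote public randomness. The output of the BS is a function of $(\Omega,y)$.

**Definition 1.** In a *feedback code*, $s_{k,i}$ is any function of the input of device $k$, of $\Omega$, and of the past outputs $y^{<i}$. Condition (1) holds for the view $(\Omega,y)$.

This is the general form of privacy from channel noise. It also covers independent artificial Gaussian noise with public variances, as in [3] and [5]. Indeed, rescaling each output to unit noise variance gives a feedback code with weaker signals.

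**Definition 2.** In a *randomized code*, the sequence $s_k$ is any function of the input of device $k$, of $\Omega$, and of private randomness $R_k$. The $R_k$ are independent. Condition (1) holds for the view $(\Omega,s_k+z)$, which the BS obtains by colluding with the other devices.

We write

$$E_k=\min\Big\{\mu_k^2,\sum_la_{kl}^2\Big\},\qquad \delta=\sqrt{\max_kE_k/d},$$

and assume $E_k>0$. Privacy makes $\delta$ small at any transmit power. For one round of the experiment in [6], $\mu_k^2\approx4.95$ and $d=21840$, so $\delta<0.016$.

## III. Device Scheduling over Time-Varying Channels

The feasible amplitude sequences of device $k$ form the set

$$\mathcal X_k=\{x\in\mathbb R^M:\ 0\le x_l\le a_{kl},\ \|x\|\le\mu_k\}.$$

For receive weights $\lambda\in\mathbb R_+^M$, define

$$w_k(\lambda)=\max_{x\in\mathcal X_k}\lambda^{\mathsf T}x,\qquad b(\lambda)=\sum_k\big(1-w_k(\lambda)\big)_+ .$$

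In slot $l$, device $k$ sends $x_{kl}g_k$ over $d$ channel uses, where

$$x_{kl}=\min\{a_{kl},\ \theta_k\lambda_l\}.\tag{2}$$

A maximizer in the definition of $w_k$ has this form. We can thus choose $\theta_k$ so that $x_k\in\mathcal X_k$ and $\lambda^{\mathsf T}x_k=\min\{1,w_k(\lambda)\}$. The BS adds the received vectors with weights $\lambda_l$ and obtains

$$\hat S=\sum_k\min\{1,w_k(\lambda)\}\,g_k+\mathcal N(0,\|\lambda\|^2I_d).\tag{3}$$

Alignment is required only in total over the slots. A device in a fade transmits at full power and makes up the deficit elsewhere.

**Lemma 1.** *This schedule meets the energy constraints, is $\mu_k$-GDP for device $k$, and has error at most $b(\lambda)^2+d\|\lambda\|^2$.*

*Proof:* Zeroing $g_k$ shifts the Gaussian output by a vector of norm at most $\|x_k\|\le\mu_k$. The error bound follows from (3) and the triangle inequality. ∎

Replacing $g_k$ by an arbitrary vector of the unit ball at most doubles this sensitivity bound, which gives the calibration used in [6].

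## IV. Problem Formulation and Optimality Analysis

### A. Optimization Problems for Device Scheduling

The best unbiased schedule and the best general schedule solve

$$\mathbf{P1}:\quad V=\min\{d\|\lambda\|^2:\ w_k(\lambda)\ge1\text{ for all }k\},$$

$$\mathbf{P2}:\quad \Phi=\min_\lambda\{b(\lambda)^2+d\|\lambda\|^2\}.$$

For $t\in[\frac12,1)$ and $\beta\in\mathbb R_+^N$, we also define

$$\Phi_t=\min_\lambda\{(1-t)b(\lambda)^2+t^2d\|\lambda\|^2\},\qquad W(\beta)=\max_{x_k\in\mathcal X_k}\Big\|\sum_k\beta_kx_k\Big\|.$$

**Lemma 2.** *The three minimizations are convex in $(\lambda_l^2)_l$. Some probability vector $\beta$ satisfies $V=d/W(\beta)^2$. For each $t$, some probability vector $\beta$ satisfies*

$$\Phi_t\le\Big(\frac{\|\beta\|_\infty^2}{1-t}+\frac{W(\beta)^2}{t^2d}\Big)^{-1}.\tag{4}$$

*Proof:* The set $\{(x_l^2)_l:x\in\mathcal X_k\}$ is convex, and the geometric mean is jointly concave. Hence $w_k$ is concave in $(\lambda_l^2)_l$, which gives convexity.

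We have $W(\beta)=\max_{\|\lambda\|\le1}\sum_k\beta_kw_k(\lambda)$. Homogeneity and Sion's minimax theorem give

$$\sqrt{d/V}=\max_{\|\lambda\|\le1}\min_kw_k(\lambda)=\min_\beta W(\beta),$$

where $\beta$ ranges over probability vectors. Next,

$$(1-t)b(\lambda)^2=\max_{\beta\in[0,N]^N}\Big\{2\sum_k\beta_k(1-w_k(\lambda))-\frac{\|\beta\|_\infty^2}{1-t}\Big\}.$$

Exchanging the minimum and maximum, and minimizing over $\lambda$, yields

$$\Phi_t=\max_{\beta\in[0,N]^N}\Big\{2\sum_k\beta_k-\frac{\|\beta\|_\infty^2}{1-t}-\frac{W(\beta)^2}{t^2d}\Big\}.$$

Write the maximizer as a multiple of a probability vector. Optimizing the multiple gives (4). ∎

### B. Optimality among All Codes

The converse rests on one inequality. For random vectors, write $\langle A,B\rangle=\mathbb E[A^{\mathsf T}B]$, and put $e=\hat S-S$. We may assume that the code has finite error.

Let the inputs be random and conditionally independent given a variable $\Theta$. Call a function $f$ of $(g_k,\Theta)$ *regular* if

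$$\mathbb E[f\mid\Theta]=0,\qquad \mathbb E[\exp(\xi^{\mathsf T}f)\mid\Theta]\le\exp\big(\|\xi\|^2/(2d)\big)\quad\text{for all }\xi .$$

For a feedback code, define the *effective amplitudes* $x_{kl}\ge0$ by

$$x_{kl}^2=\mathbb E\sum_{i\in\text{slot }l}(s_{k,i}-\bar s_{k,i})^2,\qquad \bar s_{k,i}=\mathbb E[s_{k,i}\mid\Theta,\Omega,y^{<i}].\tag{5}$$

Set $\chi=1$ for feedback codes and $\chi=2$ for randomized codes.

**Lemma 3.** *Suppose that $f_k$ and $g_k-\mathbb E[g_k\mid\Theta]$ are regular and that $\langle g_k,f_k\rangle=t$ for every $k$. Let $\beta$ be a probability vector, and let $X>0$ satisfy $X^2\ge W(\beta)^2/d$. Then there is a random vector $v$ with $\mathbb E[v\mid\Theta]=0$ such that*

$$\Big\langle e,\ v-\sum_k\beta_kf_k\Big\rangle\ge t-\delta-\delta^2,\qquad \mathbb E\|v\|^2\le\chi\Big(\frac{W(\beta)^2}{d}+\delta X^2\Big).$$

*For a feedback code, $W(\beta)$ may be replaced throughout by $\|\sum_k\beta_kx_k\|$, with $x_k$ from (5).*

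*Proof:* See Appendix A for feedback codes and Appendix B for randomized codes. ∎

**Theorem 1.** *Let $\delta\le1/5$. For every fading pattern and every feedback or randomized code:*

1. *If the code is unbiased, its error is at least $(1-3\delta)V/\chi$.*
2. *In all cases, its error is at least $(1-5\delta)\Phi_t/\chi$ for every $t\in[\frac12,1)$. In particular, it is at least $(1-5\delta)\Phi/(2.62\chi)$.*

*Schedule (2) attains error $V$ without bias, and error at most $\Phi$ in general.*

*Proof:* Achievability is Lemma 1.

For part 1, draw the $g_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Take $\Theta$ constant, $f_k=g_k$ and $t=1$. Regularity follows from Hoeffding's lemma. Unbiasedness gives $\langle e,f_k\rangle=0$. Lemma 3 and the Cauchy–Schwarz inequality then give

$$\mathbb E\|e\|^2\ge\frac{(1-\delta-\delta^2)^2}{\chi(1+\delta)X^2}\ge\frac{1-3\delta}{\chi X^2}.\tag{6}$$

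By Lemma 2, we may choose $\beta$ with $X^2=W(\beta)^2/d=1/V$.

For part 2, take $\beta$ from (4). Put $\kappa=\|\beta\|_\infty$, $\gamma_k=\beta_k/\kappa$ and $u=t/(1-t)$. Draw $\Theta_1,\dots,\Theta_d$ independently with density proportional to $(1-\theta^2)^{u/2-1}$ on $(-1,1)$, so that $\mathbb E\Theta_j^2=1-t$. Given $\Theta$, draw independent signs $\varepsilon_{kj}$ with means $\gamma_k\Theta_j$. Set

$$g_{kj}=\frac{\varepsilon_{kj}}{\sqrt d},\qquad f_{kj}=\frac{1-\Theta_j^2}{1-\gamma_k^2\Theta_j^2}\cdot\frac{\varepsilon_{kj}-\gamma_k\Theta_j}{\sqrt d}.$$

Given $\Theta$, each coordinate has range at most $2/\sqrt d$, so the regularity conditions hold. Also $\langle g_k,f_k\rangle=\mathbb E[1-\Theta_1^2]=t$.

The derivative in $\Theta_j$ of the log-probability of the signs is

$$\sum_k\frac{\gamma_k(\varepsilon_{kj}-\gamma_k\Theta_j)}{1-\gamma_k^2\Theta_j^2}.$$

Since $\mathbb E[e_j\mid\Theta]$ is a polynomial in $\Theta$, integration by parts gives

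$$\Big\langle e,\sum_k\beta_kf_k\Big\rangle=\frac{\kappa}{\sqrt d}\sum_j\mathbb E\Big[(1-\Theta_j^2)\,\partial_j\mathbb E[e_j\mid\Theta]\Big]=\Big\langle e,\frac{\kappa u\Theta}{\sqrt d}\Big\rangle .$$

Apply Lemma 3 with $X^2=\kappa^2t^2/(1-t)+W(\beta)^2/d$. The vector $v'=v-\kappa u\Theta/\sqrt d$ satisfies $\langle e,v'\rangle\ge t-\delta-\delta^2$. Because $\mathbb E[v\mid\Theta]=0$,

$$\mathbb E\|v'\|^2=\mathbb E\|v\|^2+\frac{\kappa^2t^2}{1-t}\le\chi(1+\delta)X^2 .$$

By (4), $t^2/X^2\ge\Phi_t$. Using $t\ge\frac12$, we obtain

$$\mathbb E\|e\|^2\ge\frac{(1-2\delta-2\delta^2)^2}{\chi(1+\delta)}\,\Phi_t\ge\frac{1-5\delta}{\chi}\,\Phi_t .$$

Finally, $t=(\sqrt5-1)/2$ satisfies $1-t=t^2>1/2.62$, and then $\Phi_t=t^2\Phi$. ∎

The constants do not depend on the number of devices, the number of slots, or the spread of the gains. Some restriction on $\delta$ is necessary: a single device with $E_k\gg d$ can reach an error exponentially small in $E_k/d$, as in [17].

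**Remark 1.** Let $V(\mathcal K)$ be the value of P1 for the devices in $\mathcal K$ alone. Then

$$\Phi\le\min_{\mathcal K}\{(N-|\mathcal K|)^2+V(\mathcal K)\}\le4\Phi .$$

The first inequality follows by using the optimizer for $\mathcal K$ in P2. For the second, take $\lambda$ optimal in P2 and $\mathcal K=\{k:w_k(\lambda)\ge\frac12\}$. Then $N-|\mathcal K|\le2b(\lambda)$, and $2\lambda$ is feasible for $\mathcal K$. Thus the tradeoff of [6] between excluding devices and amplifying noise is a fundamental limit, with $V(\mathcal K)$ in place of the worst-channel term.

### C. Convergence Analysis

We now turn from aggregation to training.

**Assumption 1.** On $\mathcal W$, every $L_k$ is differentiable with $\|\nabla L_k\|\le\varpi$. The average $L$ is $\zeta$-smooth and $\varrho$-strongly convex.

**Assumption 2.** The slots form $T$ rounds, each with the same arbitrary fading pattern. The number $T$ is even and at least $18(\zeta/\varrho)\ln(eN)$.

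Both $\Phi$ and the budgets $\mu_k$ refer to the whole training process. Let $\Delta^*$ be the smallest expected optimality gap that feedback codes can guarantee, in the worst case over domains and losses satisfying Assumption 1. Codes may use their loss functions in any way.

**Theorem 2.** *Under Assumptions 1 and 2, with $\delta\le1/5$,*

$$\frac{1-5\delta}{21}\cdot\frac{\varpi^2\Phi}{\varrho N^2}\ \le\ \Delta^*\ \le\ 26\,\frac{\varpi^2\Phi}{\varrho N^2}.$$

*Projected gradient descent with schedule (2) attains the upper bound and is $\mu_k$-GDP.*

*Proof:* See Appendix C. ∎

The condition number affects only the required number of rounds. Within this model, local updates, compression and coding can improve the worst-case final loss by at most a universal constant.

### D. Scheduling without Knowledge of Future Channels

A code is *causal* if its operation in slot $l$ depends on the fading only through slots $1,\dots,l$. We compare such codes with the value $V$ computed in hindsight.

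**Theorem 3.**

1. *There is a causal, unbiased, $\mu_k$-GDP linear code with error at most $8\sqrt N\,V$ on every fading pattern.*
2. *Let $N=q^2$ for a prime power $q$, and let $\mu_k=\mu\le\sqrt d/5$. Every causal unbiased feedback code has error at least $\frac14(1-3\delta)\sqrt N\,V$ on some pattern.*

*Proof of part 1:* Half of each budget is reserved for a backup. In each slot, device $k$ sends $g_k$ alone on $d$ separate channel uses. It spends energy $a_{kl}^2/2$, or whatever remains of $\mu_k^2/2$ if that is smaller. In the end the BS has an unbiased estimate $\hat g_k$ with error $c_k=2d/E_k$. Since $w_k(\lambda)\le\|\lambda\|\sqrt{E_k}$, we have $c_k\le2V$.

The other half is used jointly. Each device keeps a residual weight $r_k$, initially $1$. Put $\eta=\sqrt N/2$ and

$$\varphi_{kl}(\lambda)=\min\{\lambda a_{kl}/\sqrt2,\ \mu_k^2\lambda^2/2\}.$$

In slot $l$, let $\lambda_l$ be the largest $\lambda\ge0$ such that

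$$\sum_kc_k\min\{r_k,\varphi_{kl}(\lambda)\}\ge\eta d\lambda^2.\tag{7}$$

If $\lambda_l>0$, device $k$ takes $u_{kl}=\min\{r_k,\varphi_{kl}(\lambda_l)\}$, sends $(u_{kl}/\lambda_l)g_k$ on $d$ common uses, and subtracts $u_{kl}$ from $r_k$. Its energy in this transmission is at most $a_{kl}^2/2$. Its total joint energy is at most $\sum_lu_{kl}\mu_k^2/2\le\mu_k^2/2$. The energy and privacy constraints therefore hold.

From now on, $r_k$ denotes the final residual. The BS combines the common outputs with weights $\lambda_l$ and adds $\sum_kr_k\hat g_k$. The result is unbiased, with error at most

$$d\sum_l\lambda_l^2+\sum_kc_kr_k .$$

Summing (7) bounds the first term by $\sum_kc_k/\eta\le2NV/\eta$.

For the second term, let $\lambda^\circ$ solve P1. Every $x\in\mathcal X_k$ satisfies

$$\lambda_l^\circ x_l\le\min\{\lambda_l^\circ a_{kl},\ (\mu_k\lambda_l^\circ)^2/2\}+x_l^2/(2\mu_k^2).$$

Since $w_k(\lambda^\circ)\ge1$, these minima sum to at least $\frac12$. Hence $\lambda^*=2\sqrt2\,\lambda^\circ$ satisfies $\sum_l\varphi_{kl}(\lambda_l^*)\ge1$ for every $k$.

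Let $J=\{l:\lambda_l^*>\lambda_l\}$. If $r_k>0$, the device delivered the full weight $\varphi_{kl}(\lambda_l)$ in every slot. Then $\sum_{l\notin J}\varphi_{kl}(\lambda_l^*)\le1-r_k$, and so

$$\sum_{l\in J}\min\{r_k,\varphi_{kl}(\lambda_l^*)\}\ge r_k .$$

For $l\in J$, inequality (7) failed at $\lambda_l^*$, and residuals only decrease. Multiplying by $c_k$ and summing gives

$$\sum_kc_kr_k\le\eta d\|\lambda^*\|^2=8\eta V .$$

The total error is at most $2NV/\eta+8\eta V=8\sqrt N\,V$.

*Proof of part 2:* Identify the devices with the points of the affine plane of order $q$. The first $q^2+q$ slots are its lines, with $a_{kl}=\mu$ on the line and $0$ elsewhere. In the last slot, $a_{kl}=\mu$ off one line $\ell$ and $0$ on it. Two slots cover all devices, so $V\le2d/\mu^2$ for every choice of $\ell$.

Use the uniform prior from Theorem 1. By causality, the effective amplitudes (5) in the first $q^2+q$ slots do not depend on $\ell$. They satisfy $x_k\in\mathcal X_k$ by Appendix A. Thus some line $\ell$ has

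$$\sum_{k\in\ell}x_{k\ell}^2\le\frac{q^2\mu^2}{q^2+q}\le\mu^2 .$$

Choose this line, and let $\beta$ be uniform on it. Every other line meets it in at most one point, so

$$\Big\|\sum_k\beta_kx_k\Big\|^2\le\frac{q\mu^2+(\sum_{k\in\ell}x_{k\ell})^2}{q^2}\le\frac{2\mu^2}{q}.$$

The last statement of Lemma 3 allows $X^2=2\mu^2/(qd)$ in (6). The error is therefore at least $(1-3\delta)qd/(2\mu^2)\ge\frac14(1-3\delta)qV$. ∎

## V. Closed-Form Results

We evaluate the limits for two channel models, both with $\mu_k=\mu$.

First, suppose that the devices in $\mathcal K_l$ are available in slot $l$, with $a_{kl}\ge\mu$, and that the others have $a_{kl}=0$. The *fractional covering number* of this pattern is

$$\tau^*=\min\Big\{\sum_l\pi_l:\ \pi\ge0,\ \sum_{l:\,k\in\mathcal K_l}\pi_l\ge1\text{ for all }k\Big\}.$$

**Corollary 1.** *For $\mu\le\sqrt d/5$, the optimal error of unbiased feedback codes lies between $(1-3\mu/\sqrt d)\,\tau^*d/\mu^2$ and $\tau^*d/\mu^2$.*

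*Proof:* Here $w_k(\lambda)^2=\mu^2\sum_{l:k\in\mathcal K_l}\lambda_l^2$. Substituting $\pi_l=\mu^2\lambda_l^2$ in P1 gives $V=\tau^*d/\mu^2$. ∎

This interpolates between central DP, where $\tau^*=1$, and local DP, where $\tau^*=N$. Additional power does not change it. If the available sets are the lines of a projective plane, then $\tau^*\sim\sqrt N$ although every two devices share a slot. A lower bound based on mutually isolated devices would miss this factor entirely.

Second, suppose that the devices cycle through common amplitudes: $a_{kl}=\alpha_{(k+l)\bmod N}$, with $N$ dividing $M$. Let $\alpha$ be a uniformly chosen entry of this list. Let $\theta\le\max_j\alpha_j$ be the largest value with $M\,\mathbb E\min\{\alpha,\theta\}^2\le\mu^2$.

**Corollary 2.** *For this pattern,*

$$V=\frac{d}{M\,(\mathbb E\min\{\alpha,\theta\})^2}.$$

*If $\delta\to0$ and $V/N^2\to0$, the optimal error over all feedback codes, biased or not, is $(1+o(1))V$.*

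*Proof:* By symmetry and convexity, constant weights $\lambda_l$ are optimal. Formula (2) then gives $V$, and

$$\Phi_t=\min_{0\le s\le1}\{(1-t)N^2(1-s)^2+t^2Vs^2\}=\Big(\frac1{(1-t)N^2}+\frac1{t^2V}\Big)^{-1}.$$

Apply Theorem 1 with $1-t=\sqrt V/N$. ∎

The condition $V/N^2\to0$ says only that the average gradient can be estimated consistently.

For comparison, aligning the devices above a common threshold $\theta'$ in each slot gives unbiased error $d/(M\theta'^2\Pr[\alpha\ge\theta']^2)$. Take a limiting Rayleigh profile with $\mathbb E\alpha^2=1$ and an inactive privacy constraint. Then $(\mathbb E\alpha)^2=\pi/4$, whereas $\max_{\theta'}\theta'^2e^{-2\theta'^2}=1/(2e)$. Alignment in each slot thus loses a factor $\pi e/2$, or $6.3$ dB, against the optimum.

## VI. Conclusion

For every fading pattern, a convex scheduling program determines the accuracy obtainable with privacy from channel noise in high dimension. Uncoded transmission attains it, and the worst-case cost of scheduling online is of order $\sqrt N$.

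We have not determined the exact constant for biased codes on general patterns, or the training loss under patterns that do not repeat. The converse does not cover secret correlated noise, such as that of [18], or codes that combine feedback with general private randomness.

## Appendix A: Proof of Lemma 3 for Feedback Codes

We use the following form of the inequality in [12]. If $f$ is regular and $Y$ is any observation, then

$$\mathbb E\|\mathbb E[f\mid\Theta,Y]\|^2\le\frac2d\,I(g_k;Y\mid\Theta).\tag{8}$$

To see this, let $\bar f$ be the posterior mean. The Donsker–Varadhan inequality gives $\xi^{\mathsf T}\bar f\le\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+\|\xi\|^2/(2d)$. Take $\xi=d\bar f$ and average.

*Step 1: Privacy bounds the effective energy.* Let $s^0_{k,i}$ be the signal that device $k$ would send with zero input, given the same $(\Omega,y^{<i})$. By the chain rule, the divergence in (1) equals $\frac12\mathbb E\sum_i(s_{k,i}-s^0_{k,i})^2$. The conditional mean $\bar s_{k,i}$ predicts $s_{k,i}$ at least as well as either $0$ or $s^0_{k,i}$. Hence $x_k\in\mathcal X_k$, and $\|x_k\|^2\le E_k\le\delta^2d$.

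*Step 2: Dividing the noise.* Fix a set $B$ of devices and weights $b_k>0$ on $B$. Let $\mathcal F_B$ be generated by $\Theta$, $\Omega$, $y$ and the inputs outside $B$. We claim that, for any regular functions $f_k$,

$$\mathbb E\Big\|\mathbb E\Big[\sum_{k\in B}b_kf_k\ \Big|\ \mathcal F_B\Big]\Big\|^2\le\frac1d\Big\|\sum_{k\in B}b_kx_k\Big\|^2.\tag{9}$$

Assume $B\ne\emptyset$, and choose shares $p_{kl}>0$ with $\sum_{k\in B}p_{kl}=1$. For $i$ in slot $l$, write $z_i=\sum_{k\in B}z_{k,i}$ with independent $z_{k,i}\sim\mathcal N(0,p_{kl})$. Put $\tilde y_{k,i}=s_{k,i}+z_{k,i}$.

Let $\mathcal G$ be generated by $\Theta$, $\Omega$, the inputs outside $B$, and all the $\tilde y_{k,i}$. These variables determine $y$ recursively, so $\mathcal F_B\subseteq\mathcal G$. The likelihood of $\tilde y$ is proportional to

$$\prod_{k\in B}\ \prod_l\ \prod_{i\in\text{slot }l}\exp\Big(-\frac{\big(\tilde y_{k,i}-s_{k,i}(g_k,\Omega,y^{<i})\big)^2}{2p_{kl}}\Big).$$

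This is a product over $k$. The inputs in $B$ are therefore independent given $\mathcal G$, even though the code uses feedback. For distinct $j,k\in B$, it follows that

$$\big\langle\mathbb E[f_j\mid\mathcal G],\mathbb E[f_k\mid\mathcal G]\big\rangle=\langle f_j,f_k\rangle=0 .$$

Now compare the law of $\tilde y$ with the law obtained when device $k$ sends $\bar s_{k,i}$. Given $\Theta$, $\Omega$ and the other inputs $g_{-k}$, the latter law does not depend on $g_k$. Independence of the inputs and the chain rule give

$$I(g_k;\mathcal G\mid\Theta)\le I(g_k;\tilde y\mid\Theta,\Omega,g_{-k})\le\sum_l\frac{x_{kl}^2}{2p_{kl}} .$$

By (8), orthogonality and Jensen's inequality, the left side of (9) is at most

$$\frac1d\sum_l\sum_{k\in B}\frac{b_k^2x_{kl}^2}{p_{kl}}.$$

Its infimum over the shares is the right side of (9).

*Step 3: Choosing $B$ at random.* Put $n=\delta/X^2$. Include each $k$ in $B$ independently with probability $\pi_k=\min\{1,n\beta_k\}$. When $\pi_k>0$, set $b_k=\beta_k/\pi_k\ge1/n$. If $\pi_k<1$, then $b_k=1/n$, so

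$$\frac1d\,\mathbb E_B\Big\|\sum_{k\in B}b_kx_k\Big\|^2\le\frac1d\Big\|\sum_k\beta_kx_k\Big\|^2+\frac{\sum_k\beta_k\|x_k\|^2}{nd}\le\frac1d\Big\|\sum_k\beta_kx_k\Big\|^2+\delta X^2.\tag{10}$$

Define $F_B=\sum_{k\in B}b_kf_k$, $v_B=\mathbb E[F_B\mid\mathcal F_B]$ and $v=\mathbb E_Bv_B$. Then $\mathbb E[v\mid\Theta]=0$. The bound on $\mathbb E\|v\|^2$ follows from (9), (10) and $\|\sum_k\beta_kx_k\|\le W(\beta)$.

Let $S_B=\sum_{k\in B}g_k$. Since $e+S_B$ is $\mathcal F_B$-measurable,

$$\langle e,v_B-F_B\rangle=\langle S_B,F_B-v_B\rangle=t\sum_{k\in B}b_k-\langle S_B,v_B\rangle .$$

Apply (9) to the $f_k$, and also to the centered $g_k$ with unit weights. The amplitudes are nonnegative and $nb_k\ge1$, so

$$\langle S_B,v_B\rangle\le\frac1d\Big\|\sum_{k\in B}x_k\Big\|\,\Big\|\sum_{k\in B}b_kx_k\Big\|\le\frac nd\Big\|\sum_{k\in B}b_kx_k\Big\|^2 .$$

By (10), the average of the last expression is at most $n(1+\delta)X^2=\delta+\delta^2$. Finally, $\mathbb E_BF_B=\sum_k\beta_kf_k$ and $\mathbb E_B\sum_{k\in B}b_k=1$. Averaging over $B$ proves the lemma. ∎

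## Appendix B: Proof of Lemma 3 for Randomized Codes

A randomized signal can be both strong and private, so Step 1 above fails. We instead give the devices overlapping portions of the noise.

*Step 1: Shares and multipliers.* For $p_{kl}>0$ with $\sum_kp_{kl}\le1$, put

$$C_k=\max_{x\in\mathcal X_k}\sum_l\frac{x_l^2}{p_{kl}} .$$

The objective is linear in $(x_l^2)_l$ and convex in $p$. The minimax theorem gives $\inf_p\sum_k\beta_k^2C_k=W(\beta)^2$. Fix $p$ within $\eta>0$ of this infimum.

By linear programming duality, $C_k=\min_{\nu\ge0}\psi_k(\nu)$, where

$$\psi_k(\nu)=\nu E_k+\sum_la_{kl}^2\,(1/p_{kl}-\nu)_+ .$$

This function is nonincreasing on $[0,1]$, so it has a minimizer $\nu_k^\circ\ge1$. Put $\nu_k=\max\{\nu_k^\circ,\delta C_k/E_k\}$. Then $\psi_k(\nu_k)\le(1+\delta)C_k$.

*Step 2: Overlapping portions.* Let $q_{kl}=\min\{1,\nu_kp_{kl}\}$. For each slot we find sets $A_{kl}\subseteq[0,1]$ of measure $q_{kl}$ such that

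$$\sum_k\nu_k^{-1}\mathbf 1_{A_{kl}}\le2.\tag{11}$$

Call the left side the load. Process the devices in turn, giving each a set on which the current load is smallest. Each increment is at most $1$, so the largest and smallest loads always differ by at most $1$. The mean load is at most $\sum_kp_{kl}\le1$. This proves (11).

For $i$ in slot $l$, represent $z_i$ as the total mass of a Gaussian white noise on $[0,1]$, independently across $i$. Put

$$\tilde y_{k,i}=s_{k,i}+z_i(A_{kl}),\qquad v_k=\mathbb E[f_k\mid\Theta,\Omega,\tilde y_k].$$

An observation with noise variance $q_{kl}$ can be formed from one with unit noise and a second, independent one with precision $1/q_{kl}-1$. Across all slots, the first carries at most $E_k/2$ nats about $g_k$, by (1) and the energy constraint. The second adds at most half its received energy. Therefore

$$2I(g_k;\tilde y_k\mid\Theta,\Omega)\le E_k+\sum_la_{kl}^2\Big(\frac1{q_{kl}}-1\Big)=\frac{\psi_k(\nu_k)}{\nu_k}\le\frac{(1+\delta)C_k}{\nu_k}\le(\delta+\delta^2)d.\tag{12}$$

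*Step 3: The two bounds.* The vector $v_k$ is unchanged if we also condition on the other devices' inputs and randomness, and on the noise outside the sets $A_{kl}$. The enlarged observation determines $e+g_k$. By (8) and (12),

$$\langle e,v_k-f_k\rangle=t-\langle g_k,v_k\rangle\ge t-\delta-\delta^2 .$$

Hence $v=\sum_k\beta_kv_k$ satisfies the first bound of the lemma.

Given $(\Theta,\Omega)$, the pairs $(g_k,R_k)$ and the noise masses on the finitely many atoms of the sets $A_{kl}$ are independent. Expand each $v_k$ in the orthogonal Hoeffding decomposition for these variables. Its constant component is zero.

Fix any nonconstant component. By (11) and $\nu_k\ge1$, the devices for which it can be nonzero satisfy $\sum\nu_k^{-1}\le2$. Applying Cauchy–Schwarz within each component, and then (8) and (12), gives

$$\mathbb E\|v\|^2\le2\sum_k\beta_k^2\nu_k\,\mathbb E\|v_k\|^2\le\frac{2(1+\delta)}d\big(W(\beta)^2+\eta\big).$$

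To remove $\eta$, replace $v$ by its conditional expectation given $(\Theta,g_1,\dots,g_N,\Omega,y)$, which preserves both bounds. Then take a weak $L^2$ limit as $\eta\to0$. Since $W(\beta)^2/d\le X^2$, the lemma follows. ∎

## Appendix C: Proof of Theorem 2

*Lower bound.* Let $\mathcal W$ be the ball of radius $\varpi/(2\varrho)$, and let

$$L_k(m)=\frac\varrho2\|m\|^2-\frac\varpi2\,g_k^{\mathsf T}m .$$

Assumption 1 holds, and the minimizer is $m^*=\varpi S/(2\varrho N)$. An output $\hat m$ defines $\hat S=2\varrho N\hat m/\varpi$, with

$$L(\hat m)-L(m^*)=\frac{\varpi^2}{8\varrho N^2}\|\hat S-S\|^2 .$$

The proof of Theorem 1 uses the zero input only as a fixed reference, so it applies with the zero loss in that role. The bound follows because $8\times2.62<21$.

*Upper bound.* By convexity, P2 has an optimizer $\lambda$ that is the same in every round. In each round, the devices apply (2) to $\nabla L_k(m)/\varpi$ at the current model $m$. Adaptive composition [16] gives $\mu_k$-GDP.

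The BS combines that round's outputs with weights $\varpi T\lambda_l/N$. The resulting estimate $\tilde g$ of $\nabla L(m)$ has bias of norm at most $B$, and independent centered noise of second moment $Q$, where

$$B=\varpi\,b(\lambda)/N,\qquad Q=T\varpi^2d\|\lambda\|^2/N^2 .$$

Let $m^+$ be the projection of $m-\tau\tilde g$ onto $\mathcal W$, with $\tau\le1/(2\zeta)$. Write $r=\|m-m^*\|$, $r_+=\|m^+-m^*\|$ and $D=m^+-m$. Assumption 1 and the projection property give

$$L(m^+)-L(m^*)\le\nabla L(m)^{\mathsf T}(m^+-m^*)-\frac\varrho2r^2+\frac\zeta2\|D\|^2,$$

$$\tilde g^{\mathsf T}(m^+-m^*)\le\frac{r^2-r_+^2-\|D\|^2}{2\tau}.$$

Put $\epsilon=\tilde g-\nabla L(m)$. Then $-\epsilon^{\mathsf T}D\le\tau\|\epsilon\|^2+\|D\|^2/(4\tau)$ and $-\mathbb E\,\epsilon^{\mathsf T}(m-m^*)\le B^2/\varrho+\varrho\,\mathbb Er^2/4$. Combining these inequalities,

$$\mathbb E[L(m^+)-L(m^*)]\le\Big(\frac1{2\tau}-\frac\varrho4\Big)\mathbb Er^2-\frac{\mathbb Er_+^2}{2\tau}+\frac{3B^2}{2\varrho}+\tau Q.\tag{13}$$

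Let $n=T/2$, and use $\tau=1/(2\zeta)$ for the first $n$ rounds. By strong convexity, the initial distance is at most $\varpi/\varrho$. The left side of (13) is nonnegative, so after these rounds

$$\mathbb Er^2\le R:=\frac{\varpi^2}{\varrho^2}e^{-n\varrho/(4\zeta)}+\frac{6B^2}{\varrho^2}+\frac{2Q}{\varrho\zeta}.$$

Let $j_0=\lceil8\zeta/\varrho\rceil$, so that $j_0\le9\zeta/\varrho\le n$. In the remaining rounds, use $\tau=4/(\varrho(j+1))$ for $j=j_0,\dots,j_0+n-1$. Output the average $\hat m$ of these iterates, with weights proportional to $j$.

After multiplication by $j$, the distance terms in (13) telescope. The weights sum to at least $n^2/2$, so convexity gives

$$\mathbb E[L(\hat m)-L(m^*)]\le\frac{\varrho j_0^2R}{4n^2}+\frac{3B^2}{2\varrho}+\frac{8Q}{\varrho n}\le\frac{\varpi^2}{\varrho N^2}\Big(\frac14+3b(\lambda)^2+25d\|\lambda\|^2\Big).$$

Finally, $w_k(\lambda)\le\delta\sqrt d\,\|\lambda\|$ implies $\Phi\ge1/(1+\delta^2)>\frac14$. The expression in parentheses is therefore at most $26\Phi$. ∎

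## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[3] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *IEEE ISIT*, 2020.

[4] Y. Koda, K. Yamamoto, T. Nishio, and M. Morikura, "Differentially private AirComp federated learning with power adaptation harnessing receiver noise," *IEEE GLOBECOM*, 2020.

[5] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[6] N. Yan, K. Wang, C. Pan, and K. K. Chai, "Device scheduling for over-the-air federated learning with differential privacy," arXiv:2210.17181.

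[7] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[8] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832.

[9] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[10] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[11] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," *ITCS*, 2025.

[12] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802.

[13] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," *FOCS*, 2017.

[14] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

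[15] Y. Emek and A. Rosén, "Semi-streaming set cover," *ACM Trans. Algorithms*, 2016.

[16] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[17] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor, and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, 2012.

[18] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289.
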